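\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\def\P{{\bf P}}
\def\E{{\bf E}}
\def\Z{{\mathbb Z}}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title[What one coordinate tells]{Hidden dimensions of a random walk in random environment:\\ What one coordinate tells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract}: {\small We observe, at every time, the first coordinate of one trajectory of a nearest-neighbour walk in an elliptic iid random environment on $\Z^d$, where $d\geq2$ is unknown. If the probabilities of the two steps $\pm e_1$ are not random, this coordinate has iid increments. We prove that in every other case it almost surely determines $d$ and the entire law of the environment, up to permutations and reflections of the unobserved axes. When the unobserved part of the walk moves irreducibly on an arbitrary countable group, the same conditions on the observed steps allow us to recover the Cayley graph, and the law up to a Doob transform. This last ambiguity disappears for abelian groups, but does occur on a free group.}

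\bigskip
\section{Introduction}

A particle moves in a disordered medium, and an instrument records only one of its coordinates. Does the record show how many other coordinates there are? Does it show what the medium does in the directions that are never observed?

When the whole trajectory is recorded, Adelman and Enriquez \cite{AE} proved that it determines the law of an iid environment, provided the walk visits infinitely many sites and at most one of its possible steps forbids a return. Estimators on $\Z$ were later studied by Comets et al.\ \cite{C} and by Diel and Lerasle \cite{DL}, among others. These methods count the jumps made from each site. Our observer cannot do that, since he does not know which site is occupied, nor even on which lattice the walk takes place.

Hidden positions are the subject of scenery reconstruction (Benjamini and Kesten \cite{BK}, Matzinger \cite{M}). In that spirit, Gantert and Nagel \cite{GN} recover the law of the environment from the sequence of transition probabilities met by the walk, on $\Z$, and on $\Z^d$ if the law has a non-atomic part. Micali and Zhu \cite{MZ} reconstruct a Markov chain near its starting point from independent runs in which returns to a state can be recognised. Nguyen \cite{N} reconstructs a finite graph from the random colours seen along a walk, when there are enough colours. In these three works the observer reads something attached to the current site. Here he only learns whether one coordinate went up, went down, or did not move.

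If the probabilities of going up and down are the same at all sites, the record is a lazy random walk and says nothing about the other coordinates. For elliptic nearest-neighbour walks on $\Z^d$, we show that this is the only obstruction. As soon as one of these two probabilities is random, a single record determines $d$, and it determines the joint law of all $2d$ transition probabilities up to the symmetries of the hidden axes (Theorem 2). We assume neither uniform ellipticity, nor transience, nor ballisticity. We know of no earlier result recovering the dimension, or the law of the environment, from such a projection.

We work on $\Z\times H$, where $H$ is an unknown countable group. The walk moves in one factor at a time, by unit steps in $\Z$ and irreducibly in $H$. If the two probabilities of the steps in $\Z$ are positive and not both constant, the record determines the Cayley graph of $H$, and the law of the environment up to a Doob transform (Theorem 1). The transform can be removed under a Liouville condition or a linear independence condition. An example shows that it cannot be removed in general.

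The argument starts from the fact that two passages along the same line $\Z\times\{h\}$ are correlated through the environment, while passages along different lines are not. Recognising a place by reading it twice is an idea from scenery reconstruction \cite{M}. We do not recognise any individual return. Instead, we insert test excursions into the observed words, separate the possible patterns of returns by independence of characters, and remove the excursions by a moment argument. This gives the exact probability of each pattern (Proposition 3). A second use of characters turns patterns into embeddings of finite pieces of the hidden graph, and these are then assembled.

\section{Framework and notations}

\subsection{The walk and its shadow}

Let $H$ be a countable group, written multiplicatively, with identity $o$. The site $(k,h)\in\Z\times H$ has \emph{level} $k$ and \emph{row} $h$. From this site, the \emph{visible steps} $+$ and $-$ lead to $(k\pm1,h)$, and the \emph{hidden step} $s\in H$ leads to $(k,hs)$.

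The transition probabilities at the different sites are independent copies of a random probability vector $\nu=(\nu_+,\nu_-,(\nu_s)_{s\in H})$ with law $\mu$. The walk $X_n=(Y_n,Z_n)$ starts at $(0,o)$. We write $\P$ for its annealed law and $(\mathcal F_n)$ for its natural filtration. The observed sequence $Y=(Y_n)_{n\geq0}$ is called the \emph{shadow}.

\begin{defi}
Let $S=\{s\in H\,|\,\E[\nu_s]>0\}$. The pair $M=(H,\mu)$ is a {\rm model} if

{\rm (A1)} $\nu_+>0$ and $\nu_->0$ almost surely;

{\rm (A2)} $S\neq\emptyset$, and every element of $H$ is a product of elements of $S$.

\noindent The model is {\rm non-degenerate} if $(\nu_+,\nu_-)$ is not almost surely constant.
\end{defi}

The set $S$ may be infinite, need not be symmetric, and may contain $o$. The Cayley graph $\Gamma$ has vertex set $H$ and directed edges $(h,hs)$, $s\in S$. By (A2) it is strongly connected. Objects attached to a second model $M'$ carry a prime.

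For a finitely supported family $n=(n_e)$ of non-negative integers indexed by the steps, set $m(n)=\E[\prod_e\nu_e^{n_e}]$. A pair $(i,j)$ stands for the family with $n_+=i$, $n_-=j$ and no other nonzero term. Thus $m(i,j)=\E[\nu_+^i\nu_-^j]>0$.

Let $\gamma$ be a finite path from $(0,o)$, and let $N(\gamma,x)$ count the steps of each type that it makes from the site $x$. By independence of the sites (see \cite{ES}), the probability that the walk begins with $\gamma$ is
\begin{equation}\label{prod}
\P(\gamma)=\prod_x m(N(\gamma,x)).
\end{equation}
By (A1), this is positive if the hidden steps of $\gamma$ belong to $S$ and are made from distinct sites.

\subsection{Words and patterns}

The increments of the level along a path form a \emph{word} in the letters $+,-,0$. Let $p(w)$ be the probability that the word of the walk begins with $w$. A word is \emph{upper} if its partial sums are all non-negative, and \emph{lower} if they are all non-positive.

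A word $w$ with $K$ zeros and a sequence ${\bf s}\in S^K$ of hidden steps define a path $\gamma(w,{\bf s})$. Its successive rows are $z_0=o$ and $z_i=s_1\cdots s_i$. Its \emph{pattern} $\pi({\bf s})$ is the partition of $\{0,\dots,K\}$ in which $i$ and $j$ share a block exactly when $z_i=z_j$. We set
$$p(w,\pi)=\sum_{{\bf s}:\,\pi({\bf s})=\pi}\P(\gamma(w,{\bf s})),\qquad\hbox{so that}\qquad p(w)=\sum_\pi p(w,\pi).$$

\subsection{Isomorphisms}

\begin{defi}
A {\rm twisted isomorphism} from $M$ to $M'$ consists of an isomorphism of directed graphs $\varphi:\Gamma\to\Gamma'$ with $\varphi(o)=o'$, and of a function $u:H\to(0,\infty)$, such that for every $h\in H$
\begin{equation}\label{twist}
\Big(\nu'_+,\nu'_-,\big(\nu'_{\varphi(h)^{-1}\varphi(hs)}\big)_{s\in S}\Big)\ \stackrel{\rm law}{=}\ \Big(\nu_+,\nu_-,\Big(\nu_s\frac{u(hs)}{u(h)}\Big)_{s\in S}\Big).
\end{equation}
The models are {\rm isomorphic} if there is such a pair with $u\equiv1$.
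\end{defi}

When $u\equiv1$, the map $(k,h)\mapsto(k,\varphi(h))$ carries the law of one environment to that of the other. Isomorphic models therefore have shadows with the same law.

\section{Tools}

\subsection{Moments and characters}

By the Stone--Weierstrass theorem, a finite measure on a countable product of compact intervals is determined by its mixed moments. We use two standard consequences. The second is a form of Dedekind's independence of characters.

\begin{lem}
Let $A$ be a non-negative integer. Two finite measures on $(0,1]^r$ coincide if they have the same moment of order $(n_1,\dots,n_r)$ whenever all $n_i\geq A$.
\end{lem}

\begin{proof}
After multiplication by the positive function $(x_1\cdots x_r)^A$, they have the same moments of all orders.
\end{proof}

A \emph{character} of a countable monoid $\mathcal B$ is a multiplicative map $\chi:\mathcal B\to[0,1]$ sending the unit to $1$.

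\begin{lem}
Let $(\chi_i)$, $(\chi'_j)$ be countable families of characters, and $(a_i)$, $(a'_j)$ summable families of non-negative numbers. If $\sum_ia_i\chi_i=\sum_ja'_j\chi'_j$ on $\mathcal B$, then for every character $\chi$,
$$\sum_{i:\,\chi_i=\chi}a_i=\sum_{j:\,\chi'_j=\chi}a'_j.$$
\end{lem}

\begin{proof}
Since $\chi(b_1)\cdots\chi(b_k)=\chi(b_1\cdots b_k)$, the measures $\sum a_i\delta_{\chi_i}$ and $\sum a'_j\delta_{\chi'_j}$ on $[0,1]^{\mathcal B}$ have the same mixed moments.
\end{proof}

\subsection{Harmonic functions}

To a model we attach the irreducible Markov kernel on $H$ given by
$$q(h,hs)=\frac{\E[\nu_s]}{1-m(1,0)-m(0,1)}.$$
The model is \emph{Liouville} if all bounded $q$-harmonic functions are constant. A positive harmonic function $u$ is \emph{minimal} if every harmonic $v$ with $0\leq v\leq u$ is a multiple of $u$. We need two classical facts.

\smallskip
\noindent(F1) If $H$ is abelian, the model is Liouville (Choquet and Deny \cite{CD}).

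\noindent(F2) Let $\rho$ be a probability measure on the minimal harmonic functions with $u(o)=1$, endowed with pointwise convergence. Then $\rho$ is determined by the function $h\mapsto\int u(h)\,\rho(du)$.
\smallskip

For transient $q$, (F2) is the uniqueness of the Martin representation; see \cite{D} or \cite[Chapter 7]{W}. For recurrent $q$, all positive harmonic functions are constant.

\subsection{Fresh half-spaces}

When the shadow first reaches a positive level, nothing at or beyond that level has been explored. This familiar observation (it underlies the renewal structure of \cite{SZ}) provides unbiased statistics.

\begin{defi}
A sequence $y$ with $y_0=0$ and increments in $\{-1,0,1\}$ is {\rm typical} for $M$ if it is unbounded and satisfies the following conditions.

$\bullet$ If $\sup y=\infty$, then for every upper word $w$ of length $\ell\geq1$, the proportion of $j\in\{1,\dots,n\}$ such that the $\ell$ increments following the first visit to $j\ell$ spell $w$ tends to $p(w)$ as $n\to\infty$.

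$\bullet$ If $\inf y=-\infty$, the same holds for lower words and the levels $-j\ell$.
\end{defi}

\begin{prop}
In every model, the shadow is almost surely typical.
\end{prop}

\begin{proof}
We first show that $Y$ is unbounded. By (A1) and the Markov property in a fixed environment, almost surely, if $(k,h)$ is visited infinitely often then so is $(k+1,h)$. So if $Y$ is bounded, some level contains infinitely many visited sites.

Fix $k$. By \eqref{prod}, each time a new site of level $k$ is reached, the next step is $+$ with conditional probability $m(1,0)>0$. By the conditional Borel--Cantelli lemma, almost surely, if level $k$ contains infinitely many visited sites then so does level $k+1$. Hence $Y$ is almost surely unbounded.

Now let $w$ be an upper word of length $\ell$, and let $\tau_j$ be the hitting time of level $j\ell$. Let $I_j$ be the indicator that $\tau_j<\infty$ and that the next $\ell$ increments spell $w$. Steps before $\tau_j$ are made from levels below $j\ell$, and the steps spelling $w$ from levels at least $j\ell$. So \eqref{prod} factorises, and
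$$D_j=I_j-p(w)1_{\{\tau_j<\infty\}}$$
has conditional mean zero given $\mathcal F_{\tau_j}$. Since $\tau_{j+1}\geq\tau_j+\ell$, it is $\mathcal F_{\tau_{j+1}}$-measurable. The strong law for bounded martingale differences gives $(D_1+\dots+D_n)/n\to0$ almost surely. There are countably many words, and lower words are handled symmetrically.
\end{proof}

\section{What one coordinate tells}

If one sequence is typical for both $M$ and $M'$, then $p$ and $p'$ agree on all upper words or on all lower words. Exchanging $+$ and $-$ in both models reduces the second case to the first. In sections 4.1 and 4.2 we therefore assume:
\begin{equation}\tag{U}
M\hbox{ is non-degenerate, and }p(w)=p'(w)\hbox{ for every upper word }w.
\end{equation}

\subsection{The returns of the hidden coordinate}

\begin{prop}
For all $i,j\geq0$, $m(i,j)=m'(i,j)$.
\end{prop}

\begin{proof}
We use ratios of successive moments, as in \cite{AE}. The word $w={+}\,({+}{-})^i({-}{+})^j$ corresponds to a single path. This path ends at $(1,o)$, from which it has made $i$ steps $+$ and $j$ steps $-$. The words $w$, $w{+}$ and $w{-}$ are upper, and \eqref{prod} gives
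$$\frac{p(w{+})}{p(w)}=\frac{m(i+1,j)}{m(i,j)},\qquad \frac{p(w{-})}{p(w)}=\frac{m(i,j+1)}{m(i,j)}.$$
We conclude by induction from $m(0,0)=1$.
\end{proof}

In particular $M'$ is non-degenerate, so (U) is symmetric in the two models.

\begin{prop}
For every upper word $w$ and every pattern $\pi$, we have $p(w,\pi)=p'(w,\pi)$.
\end{prop}

\begin{proof}
Write $w=w_0\,0\,w_1\,0\cdots0\,w_K$, where the \emph{segments} $w_i$ contain no zero and may be empty. Segment $i$ is travelled in row $z_i$.

\smallskip
\emph{Step 1: functions that separate patterns.} For $b\geq1$, $n\geq0$, $a\in\Z_+^{K+1}$ and a partition $\pi$ of $\{0,\dots,K\}$, set
$$f_b(n)=m(b+n,b)\,m(b,b+n),\qquad g_\pi(a)=\prod_{B\in\pi}f_{|B|}(a(B)),$$
where $a(B)=\sum_{i\in B}a_i$. These numbers lie in $(0,1]$ and, by Proposition 2, are the same in both models.

By the Cauchy--Schwarz inequality, $m(b+1,b)^2\leq m(b,b)\,m(b+2,b)$. By (A1), equality forces $\nu_+$ to be almost surely constant. The same holds with $+$ and $-$ exchanged. Non-degeneracy thus gives $f_b(1)^2<f_b(0)f_b(2)$.

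Let ${\bf 1}_i$ be the $i$-th unit vector. For $i\neq j$, the ratio
$$\frac{g_\pi({\bf 1}_i+{\bf 1}_j)\,g_\pi(0)}{g_\pi({\bf 1}_i)\,g_\pi({\bf 1}_j)}$$
equals $1$ if $i$ and $j$ lie in different blocks. It equals $f_b(2)f_b(0)/f_b(1)^2>1$ if they share a block of size $b$. So distinct partitions $\pi$ have distinct functions $g_\pi$.

\smallskip
\emph{Step 2: inserting tests.} Fix $L$ larger than all levels visited by $w$, and let $k_i$ be the level at which segment $i$ starts. For $t\geq1$, let $w^{(t)}$ be obtained by inserting, at the start of each segment $i$, $t$ copies of the round trip $+^{L-k_i}\,-^{L-k_i}$.

Next, let ${\bf a}=(a^1,\dots,a^r)$ be a finite, possibly empty, sequence of vectors of $\Z_+^{K+1}$. Let $w^{(t,{\bf a})}$ be obtained from $w^{(t)}$ by inserting, at the first visit of each segment $i$ to level $L$, the excursion
$${+}\ \big[({+}{-})^{a^1_i}{+}{+}\big]\cdots\big[({+}{-})^{a^r_i}{+}{+}\big]\ {-}^{2r+1}.$$
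It returns to level $L$. All these words are upper.

Fix ${\bf s}$ with pattern $\pi$, and consider the row corresponding to a block $B$ of size $b$. The excursions change the counts in this row only at the following levels, from which no hidden step is made:
$$\begin{array}{lcc}
\hbox{level}&\hbox{counts in }w^{(t)}&\hbox{counts in }w^{(t,{\bf a})}\\[2pt]
L&(0,tb)&(b,tb)\\
L+2j-1\quad(1\leq j\leq r)&(0,0)&(b+a^j(B),\,b)\\
L+2j\quad(1\leq j\leq r)&(0,0)&(b,\,b+a^j(B))\\
L+2r+1&(0,0)&(0,b)
\end{array}$$
Applying \eqref{prod} and summing over ${\bf s}$, we obtain
$$p(w^{(t,{\bf a})})=\sum_\pi p(w^{(t)},\pi)\,c_{\pi,t}\prod_{j=1}^rg_\pi(a^j),$$
where
$$c_{\pi,t}=\prod_{B\in\pi}\frac{m(|B|,t|B|)\,m(0,|B|)}{m(0,t|B|)}>0.$$
The same formula holds in $M'$, with the same $c_{\pi,t}$ and $g_\pi$. By Step 1, the maps ${\bf a}\mapsto\prod_jg_\pi(a^j)$ are distinct characters of the monoid of finite sequences. Hence (U) and Lemma 2 give
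$$p(w^{(t)},\pi)=p'(w^{(t)},\pi)\qquad(t\geq1).$$

\emph{Step 3: removing the round trips.} In a given environment, let $W_{\bf s}$ be the product of the transition probabilities along $\gamma(w,{\bf s})$. Let $\Lambda_{\bf s}$ be their product along one copy of each of the $K+1$ round trips. By (A1), $\Lambda_{\bf s}\in(0,1]$ almost surely. The finite measure
$$\sum_{{\bf s}:\,\pi({\bf s})=\pi}\E\big[W_{\bf s}\,1_{\{\Lambda_{\bf s}\in\,\cdot\,\}}\big]$$
on $(0,1]$ has total mass $p(w,\pi)$ and $t$-th moment $p(w^{(t)},\pi)$. By Step 2 and Lemma 1, it equals the corresponding measure for $M'$. In particular the total masses agree.
\end{proof}

\subsection{Finite pieces of the hidden graph}

A \emph{piece} is a finite strongly connected subgraph $F$ of $\Gamma$ containing $o$ and at least one edge. An \emph{$F$-path} is a finite path from $(0,o)$ whose levels are non-negative and whose hidden steps follow edges of $F$.

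An \emph{embedding} of $F$ in $\Gamma'$ is an injective map $\varphi$ on the vertices of $F$ which sends $o$ to $o'$ and edges to edges. Applying it to the rows of an $F$-path $\gamma$ gives a path $\varphi\gamma$ in $\Z\times H'$.

An \emph{$F$-bridge} is an $F$-path which either has no step, or ends at a site $(\ell,o)$, $\ell\geq1$, all its earlier levels being below $\ell$. If $\beta$ is an $F$-bridge and $\delta$ an $F$-path, $\beta\delta$ denotes $\beta$ followed by the translate of $\delta$. The $F$-bridges form a monoid for this operation. The two parts of $\beta\delta$ make their steps from disjoint sets of sites, so by \eqref{prod}
\begin{equation}\label{mult}
\P'(\varphi(\beta\delta))=\P'(\varphi\beta)\,\P'(\varphi\delta).
\end{equation}

Call $\varphi$ \emph{faithful} if $\P'(\varphi\beta)=\P(\beta)$ for every $F$-bridge $\beta$. Let $C'_F$ be the set of faithful embeddings of $F$ in $\Gamma'$. Taking $M$ in place of $M'$ defines the set $C_F$ of faithful embeddings of $F$ in $\Gamma$, which contains the inclusion map.

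\begin{prop}
The sets $C_F$ and $C'_F$ are finite and have the same nonzero cardinality. For every $F$-path $\delta$,
\begin{equation}\label{class}
\sum_{\varphi\in C_F}\P(\varphi\delta)=\sum_{\varphi\in C'_F}\P'(\varphi\delta).
\end{equation}
\end{prop}

\begin{proof}
Let $\gamma$ be an $F$-path using every edge of $F$, with word $w$, rows $z_0,\dots,z_K$ and pattern $\pi$. A walk $z'_0=o',z'_1,\dots,z'_K$ in $\Gamma'$ has pattern $\pi$ exactly when $z_i\mapsto z'_i$ is a well-defined embedding of $F$. So $p'(w,\pi)$ is the sum of $\P'(\varphi\gamma)$ over all embeddings. The same holds in $M$, and Proposition 3 gives
\begin{equation}\label{emb}
\sum_{\varphi:F\to\Gamma}\P(\varphi\gamma)=\sum_{\varphi:F\to\Gamma'}\P'(\varphi\gamma)\leq1.
\end{equation}

Take a closed walk from $o$ in $F$ which uses every edge, and follow each of its steps by a step $+$. This defines an $F$-bridge $\beta_0$ with $\P(\beta_0)>0$. By \eqref{mult}, each embedding in $\Gamma'$ defines a character $\chi_\varphi(\beta)=\P'(\varphi\beta)$ of the monoid of $F$-bridges, and likewise for embeddings in $\Gamma$. For $\gamma=\beta_0\beta\delta$, \eqref{emb} reads
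$$\sum_{\varphi:F\to\Gamma}\chi_\varphi(\beta_0)\P(\varphi\delta)\,\chi_\varphi(\beta)=\sum_{\varphi:F\to\Gamma'}\chi_\varphi(\beta_0)\P'(\varphi\delta)\,\chi_\varphi(\beta).$$
Apply Lemma 2 with the character $\beta\mapsto\P(\beta)$, and divide by $\P(\beta_0)$. This is \eqref{class}. The path $\delta$ with no step gives $|C_F|=|C'_F|$, and \eqref{emb} bounds this number by $1/\P(\beta_0)$.
\end{proof}

Markov processes with the same bridges are, under suitable hypotheses, Doob transforms of each other (see Fitzsimmons \cite{F}). The next statement is an analogue for random environments.

Let $\varphi\in C'_F$ and let $h$ be a vertex of $F$. Say that a family $n$ is \emph{allowed at $h$} if $n_s=0$ for all $s\in H$ such that $(h,hs)$ is not an edge of $F$. For such $n$, put
$$m^\varphi_h(n)=\E'\Big[(\nu'_+)^{n_+}(\nu'_-)^{n_-}\prod_{s:\,n_s>0}\big(\nu'_{\varphi(h)^{-1}\varphi(hs)}\big)^{n_s}\Big].$$

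\begin{prop}
For $\varphi\in C'_F$ there is a unique positive function $u_\varphi$ on the vertices of $F$ such that $u_\varphi(o)=1$ and, whenever $n$ is allowed at $h$,
\begin{equation}\label{gauge}
m^\varphi_h(n)=m(n)\prod_{s:\,n_s>0}\Big(\frac{u_\varphi(hs)}{u_\varphi(h)}\Big)^{n_s}.
\end{equation}
The same holds for $\varphi\in C_F$, with $M$ in place of $M'$. For every vertex $h$ of $F$,
\begin{equation}\label{avg}
\frac1{|C_F|}\sum_{\varphi\in C_F}u_\varphi(h)=\frac1{|C'_F|}\sum_{\varphi\in C'_F}u_\varphi(h).
\end{equation}
\end{prop}

\begin{proof}
Take a closed walk $z_0=o,z_1,\dots,z_K=o$ in $F$, with $K\geq1$, and odd positive integers $k_1,\dots,k_K$. Build an $F$-bridge as follows. For $i=1,\dots,K$, go straight to level $k_i$ and step there from row $z_{i-1}$ to row $z_i$. Finally go straight to level $2+\max_ik_i$.

Let $x_1,\dots,x_r$ be the sites from which hidden steps are made. Let $h_a$ be the row of $x_a$, and let $n^a$ count the hidden steps made from $x_a$. We claim that for all non-negative integers $i_a,j_a$,
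\begin{equation}\label{free}
\prod_{a=1}^rm\big(n^a+(i_a,j_a)\big)=\prod_{a=1}^rm^\varphi_{h_a}\big(n^a+(i_a,j_a)\big).
\end{equation}

Indeed, inserting $({+}{-})^i({-}{+})^j$ at a visit to $x_a$ gives another $F$-bridge. The insertion adds $(i,j)$ to the counts at $x_a$, and otherwise affects only sites of even level. So the visible counts at $x_1,\dots,x_r$ can be given arbitrary sufficiently large values. Write the equality $\P(\beta)=\P'(\varphi\beta)$ for the resulting bridge using \eqref{prod}. By Proposition 2, every site other than the $x_a$ contributes the same positive factor to both sides. This proves \eqref{free} for large $i_a,j_a$.

Each side of \eqref{free} is the moment of order $(i_1,j_1,\dots,i_r,j_r)$ of a finite measure on $(0,1]^{2r}$. On the left, it is the product over $a$ of the images under $(\nu_+,\nu_-)$ of the measures $\prod_s\nu_s^{n^a_s}\,d\mu$, and similarly on the right. The claim follows from Lemma 1.

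For an edge $(h,hs)$ of $F$, set
$$c(h,hs)=\E'[\nu'_{\varphi(h)^{-1}\varphi(hs)}]\,/\,\E[\nu_s]\ \in(0,\infty).$$
With distinct $k_i$ and all $i_a=j_a=0$, \eqref{free} says that the product of $c$ along any closed walk from $o$ is $1$. Since $F$ is strongly connected, the product of $c$ along a walk from $o$ to $h$ depends only on $h$. Call it $u_\varphi(h)$. Then $c(h,hs)=u_\varphi(hs)/u_\varphi(h)$. As \eqref{gauge} forces this relation, $u_\varphi$ is the only possible choice.

Let $n$ be allowed at $h$. If $n$ involves no hidden step, \eqref{gauge} is Proposition 2. Otherwise choose a closed walk crossing each edge $(h,hs)$ at least $n_s$ times. For each $s$, assign level $1$ to exactly $n_s$ of these crossings. Assign distinct odd levels larger than $1$ to all remaining steps. In \eqref{free}, take the pair $(n_+,n_-)$ at the site $(1,h)$ and $(0,0)$ at the other sites. We find that $m(n)$ equals $m^\varphi_h(n)$ times the product of $c$ over the remaining steps. The walk being closed, this product is $\prod_sc(h,hs)^{-n_s}$. This proves \eqref{gauge}. The case of $C_F$ is the case $M'=M$.

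By \eqref{prod} and \eqref{gauge}, if an $F$-path $\delta$ ends in row $h$, then $\P'(\varphi\delta)=u_\varphi(h)\P(\delta)$, since the ratios telescope. The same holds for $\P(\varphi\delta)$ when $\varphi\in C_F$. Choosing such a $\delta$ with $\P(\delta)>0$ in \eqref{class} gives \eqref{avg}.
\end{proof}

\subsection{The graph and the law of the environment}

We say that the hidden probabilities are \emph{linearly independent} if the only real family $(c_s)_{s\in S}$ for which $\sum_sc_s\nu_s$ almost surely converges absolutely to $0$ is the zero family. This is so if $S$ is finite and $\mu$ has a density on the simplex indexed by $\{+,-\}\cup S$, for instance for Dirichlet environments.

\begin{theo}
Let $M$ and $M'$ be models, with $M$ non-degenerate. Suppose that $p=p'$ on all upper words, or on all lower words. (This holds if one sequence is typical for both models, and in particular if the laws of their shadows are not mutually singular.)

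(a) There is a twisted isomorphism from $M$ to $M'$. In particular the Cayley graphs $\Gamma$ and $\Gamma'$ are isomorphic.

(b) If the hidden probabilities of $M$ are linearly independent, the models are isomorphic.

(c) If both models are Liouville, in particular if $H$ and $H'$ are abelian, the models are isomorphic.
\end{theo}

\begin{proof}
The sentence in parentheses follows from Definition 3 and Proposition 1. By symmetry we may assume (U).

(a) Every edge of $\Gamma$ lies on a closed walk from $o$, so there are pieces $F_1\subset F_2\subset\cdots$ with union $\Gamma$. By a bridge of $M$ we mean an $F$-bridge for some piece $F$, and similarly for $M'$. Every edge is used by a bridge of positive probability, such as the bridge $\beta_0$ above.

For $h\in H$, fix a bridge $\beta_h$ of positive probability which visits row $h$. For large $n$ and $\varphi\in C'_{F_n}$, the path $\varphi\beta_h$ has the same length and the same probability as $\beta_h$. There are at most $1/\P(\beta_h)$ such paths in $M'$. Hence $\varphi(h)$ lies in a finite set $D'_h$ which does not depend on $n$.

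Choose $\varphi_n$ uniformly in $C'_{F_n}$. By a diagonal argument, along a subsequence, the finite-dimensional marginals of $\varphi_n$ converge to those of a probability measure $\lambda'$ on the compact space $\prod_hD'_h$. Along a further subsequence, the sets $C_{F_n}$ give in the same way a measure $\lambda$ on maps from $H$ to $H$.

Restrictions of faithful embeddings are faithful. So every $\varphi$ in the support of $\lambda$ or $\lambda'$ restricts to a faithful embedding of every piece. By uniqueness in Proposition 5, it has a function $u_\varphi$ defined on all of $H$. The value $u_\varphi(h)$ depends only on the values of $\varphi$ along a fixed walk from $o$ to $h$. It is therefore continuous in $\varphi$, and \eqref{avg} passes to the limit:
\begin{equation}\label{bary}
\int u_\varphi(h)\,\lambda(d\varphi)=\int u_\varphi(h)\,\lambda'(d\varphi)\qquad(h\in H).
\end{equation}

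Let $\varphi$ be in the support of $\lambda'$. We show that it is an isomorphism of graphs. For $\ell\geq1$ and $x>0$, let $B(\ell,x)$ be the finite set of bridges of $M$ with $\ell$ steps and probability $x$. The map $\beta\mapsto\varphi\beta$ injects $B(\ell,x)$ into $B'(\ell,x)$. Since (U) is symmetric, there is also an injection in the opposite direction. Our injection is thus a bijection. So every bridge of $M'$ with positive probability is an image under $\varphi$, and hence so is every edge and every vertex of $\Gamma'$.

The two vectors in \eqref{twist}, with $u=u_\varphi$, have bounded coordinates. By \eqref{gauge} they have the same mixed moments, hence the same law. So $(\varphi,u_\varphi)$ is a twisted isomorphism. In the same way, each $\psi$ in the support of $\lambda$ gives a twisted isomorphism $(\psi,u_\psi)$ from $M$ to itself.

(b) Let $(\varphi,u)$ be a twisted isomorphism with $u(o)=1$. The map $s\mapsto\varphi(h)^{-1}\varphi(hs)$ is a bijection from $S$ to $S'$. So the coordinates on the left of \eqref{twist} sum to $1$ almost surely, and then so do those on the right. Thus, for every $h$,
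\begin{equation}\label{harm}
\sum_{s\in S}\nu_s\,u(hs)=u(h)\sum_{s\in S}\nu_s\qquad\hbox{almost surely.}
\end{equation}
Linear independence gives $u(hs)=u(h)$ for all $h\in H$ and $s\in S$. By (A2), $u\equiv1$.

(c) Let $\varphi$ be in the support of $\lambda'$, and $u=u_\varphi$. Taking expectations in \eqref{harm} shows that $u$ is $q$-harmonic. Taking expectations in \eqref{twist} gives
$$q'(\varphi(h),\varphi(k))=q(h,k)\,u(k)/u(h)\qquad(h,k\in H).$$
If $v$ is $q$-harmonic and $0\leq v\leq u$, then $(v/u)\circ\varphi^{-1}$ is a bounded $q'$-harmonic function, hence is constant. So $u$ is minimal. As $M$ is Liouville too, $u_\psi$ is minimal for every $\psi$ in the support of $\lambda$.

By \eqref{bary} and (F2), the measures $\lambda$ and $\lambda'$ have the same image under $\varphi\mapsto u_\varphi$. Their supports are compact and this map is continuous, so the two supports also have the same image. We can therefore pick $\psi$ in the support of $\lambda$ and $\varphi$ in that of $\lambda'$ with $u_\psi=u_\varphi$. Applying \eqref{twist} to both, we see that for every $h$,
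$$\Big(\nu'_+,\nu'_-,\big(\nu'_{\varphi(h)^{-1}\varphi(hs)}\big)_{s\in S}\Big)\ \stackrel{\rm law}{=}\ \Big(\nu_+,\nu_-,\big(\nu_{\psi(h)^{-1}\psi(hs)}\big)_{s\in S}\Big).$$
Put $g=\psi(h)$ and reindex by $t=g^{-1}\psi(hs)\in S$. This becomes \eqref{twist} at the vertex $g$, for the map $\varphi\circ\psi^{-1}$ and the function $u\equiv1$. The abelian case follows from (F1).
\end{proof}

We now return to the lattice. For $d\geq2$, let $\mathcal M_d$ be the set of laws $\mu$ of probability vectors $(\nu_e)$, indexed by the $2d$ unit vectors of $\Z^d$, such that

$\bullet$ $\nu_{e_1}>0$ and $\nu_{-e_1}>0$ almost surely, and $\E[\nu_e]>0$ for all $e$;

$\bullet$ $(\nu_{e_1},\nu_{-e_1})$ is not almost surely constant.

\noindent The first condition holds for every elliptic law. We give $\mathcal M_d$ the weak topology.

\begin{theo}
There is a Borel map $\mathcal A$ from integer sequences to the disjoint union of the sets $\mathcal M_d$, $d\geq2$, with the following property. Let $d\geq2$ and $\mu\in\mathcal M_d$, and let $Y$ be the first coordinate of the walk on $\Z^d$ in the iid environment with marginal $\mu$. Almost surely, $\mathcal A(Y)$ belongs to $\mathcal M_d$ and is the image of $\mu$ under a signed permutation of $e_2,\dots,e_d$.
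\end{theo}

\begin{proof}
A law in $\mathcal M_d$ is a non-degenerate model with $H=\Z^{d-1}$. Suppose that $\mu\in\mathcal M_d$ and $\mu'\in\mathcal M_{d'}$ give the same probabilities to all upper words. Theorem 1(c) provides an isomorphism $\varphi$, and comparing degrees gives $d=d'$. Two distinct neighbours of the origin are opposite exactly when they have no other common neighbour. So $\varphi$ acts on the unit vectors of $\Z^{d-1}$ as a signed permutation. By \eqref{twist} at the origin, this permutation carries $\mu$ to $\mu'$.

Each $\mathcal M_d$ is a Borel set of laws. Choose one representative in each of its finite orbits, by taking the least element for a Borel linear order. The map $\mu\mapsto(p(w))_{w\ {\rm upper}}$ is continuous by \eqref{prod}, and we have just shown that it is injective on the set of all representatives. By the Lusin--Souslin theorem \cite[Section 15.A]{K}, its image is Borel and its inverse is Borel. The same holds for lower words.

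If $\sup y=\infty$, define $\mathcal A(y)$ by applying this inverse to the limiting frequencies of upper words in Definition 3. Otherwise use lower words. Give $\mathcal A$ a fixed value wherever this is undefined. Proposition 1 completes the proof.
\end{proof}

Without an additional assumption, twisted isomorphism cannot be replaced by isomorphism in Theorem 1(a).

\medskip
\noindent{\sc Example.} Let $H$ be the free group on $a,b$, and $S=\{a,a^{-1},b,b^{-1}\}$. Fix a non-constant pair $(\nu_+,\nu_-)$ of positive random variables with sum less than $1$. Set $\nu_s=(1-\nu_+-\nu_-)\,\theta_s$, where $(\theta_a,\theta_{a^{-1}},\theta_b,\theta_{b^{-1}})$ is
$$\tfrac1{44}(8,9,3,24)\quad\hbox{in }M,\qquad\tfrac1{44}(4,18,4,18)\quad\hbox{in }M'.$$
The models are not isomorphic, since the lists of the numbers $\E[\nu_s]$ differ. We claim that their shadows have the same law.

By \eqref{prod}, $\P(\gamma(w,{\bf s}))$ is $\theta_{s_1}\cdots\theta_{s_K}$ times a factor which depends only on $w$ and $\pi({\bf s})$ and is common to both models. It is therefore enough to compare the sums
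$$Q(\pi)=\sum_{{\bf s}:\,\pi({\bf s})=\pi}\theta_{s_1}\cdots\theta_{s_K}.$$
In both models, $\theta_s\theta_{s^{-1}}=\kappa:=72/44^2$ for every $s$. Let $\theta(h)$ be the product of the weights of the letters in the reduced word of $h$. A walk with $K$ steps ending at $h$, where $|h|=r$, has weight $\kappa^{(K-r)/2}\theta(h)$.

The walks with a given pattern, if there are any, form one orbit under the automorphisms of the tree $\Gamma$ fixing $o$. These act transitively on each sphere. So the endpoints cover one sphere, of radius $r$ say, and each of its points is reached the same number $N_\pi$ of times. Thus
$$Q(\pi)=N_\pi\,\kappa^{(K-r)/2}\sigma_r,\qquad\hbox{where }\ \sigma_r=\sum_{|h|=r}\theta(h).$$
Now $\sigma_0=\sigma_1=1$. Multiplying $\sigma_r$ by $\sum_s\theta_s=1$ gives $\sigma_2=1-4\kappa$, and $\sigma_{r+1}=\sigma_r-3\kappa\sigma_{r-1}$ for $r\geq2$. So $Q(\pi)$ depends on $\theta$ only through $\kappa$, which proves the claim.

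\section{Remarks}

\subsection{Non-degeneracy}
If $(\nu_+,\nu_-)$ is constant, the shadow has iid increments whatever the group and the law of the hidden probabilities. So this hypothesis is necessary in both theorems. On the other hand, an elliptic law on $\Z^d$ which is not a point mass is non-degenerate along at least one axis, and Theorem 2 applies to the corresponding coordinate.

\subsection{Irreversible hidden steps}
Condition (A2) cannot be dropped. Take $H=\Z^k$ and $S=\{e_1,\dots,e_k\}$. No row is ever re-entered. Summing \eqref{prod} over the hidden steps then shows that the law of the shadow depends only on that of $(\nu_+,\nu_-)$, and not on $k$. This parallels the obstruction caused by irreversible steps in \cite{AE}.

\subsection{Reading the dimension}
Proposition 3 alone already identifies $d$ in Theorem 2. Let $\pi_k$ be the partition of $\{0,\dots,2k\}$ in which the even numbers form one block and the odd numbers are singletons. It describes successive visits to $k$ distinct neighbours of the initial row. Hence $2(d-1)$ is the largest $k$ such that $p\big((0{+})^{2k},\pi_k\big)>0$.

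\subsection{Questions left open}
Our results concern identification and give no rate of convergence. The proof also uses two features of the observation. First, the observer sees when hidden steps occur. We do not know whether the sequence of nonzero increments of $Y$ suffices. Second, a step $+$ or $-$ never changes the row. This fails for a diagonal projection, such as the sum of all coordinates in $\Z^d$, and we do not know whether an analogue of Theorem 2 holds there.

\end{document}
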